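\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\bis}{\mathrm{bis}}
\newcommand{\eps}{\varepsilon}

\title{An online law of the iterated logarithm\\ for a Brownian bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive search computes a time $U\in(0,1)$, looking up on average $w$
values of a Brownian bridge per binary digit of $U$. How nearly a local minimum
can $U$ be? We show that the smallest attainable constant in the law of the
iterated logarithm for the dips of the path around $U$ is
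$\sqrt{\tanh(\ln 2/(2w))}$. If only midpoints may be looked up, it is an
explicit step function of $w$, which agrees with this formula only at $w=1$ and
$w=2$. We also show that, for every $c>0$, some slow point of the bridge can be
computed to $n$ digits with asymptotically at most $c\,n\ln n$ look-ups, while
none can be computed with $o(n\ln n)$.
\end{abstract}

\section{Introduction and main results}

A routine for minimizing an expensive function often has a fixed allowance of
evaluations for each new digit of its answer. For a unimodal function this is
enough. For a function that is rough at every scale the routine may still
converge, but its limit need not be a minimum.

Wu and Starr \cite{WS} gave such a routine for the Brownian bridge. It spends
$2^{d-1}$ midpoint evaluations on each halving of its window, and it follows the
arg-min for $N$ halvings except with probability $O(N\sqrt{d2^{-d}})$. That
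bound says nothing when $d$ is fixed and $N\to\infty$. We ask:
\emph{if a search runs forever on a fixed allowance per digit, how nearly a
local minimum can its limit be?}

\subsection{Online search with a fixed allowance}

Let $B$ be the standard Brownian bridge on $[0,1]$. A \emph{search} looks up
values $B(\tau_1),B(\tau_2),\dots$, where each $\tau_m$ is a measurable function
of the earlier values and of an independent random seed. For each $n$, at a
finite stopping time $Q_n$ counted in look-ups, it announces a number $U_n$
determined by what it knows. We require that $|U_n-U|\le 2^{-n}$ for all $n$,
for some random $U\in(0,1)$. Only look-ups are charged.

The points $0$, $1$ and the times looked up so far cut $[0,1]$ into closed
intervals, called \emph{gaps}. In a \emph{bisection search}, every look-up is at
the midpoint of a gap. The symbol $\star\in\{\all,\bis\}$ refers to the class of
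all searches or to the class of bisection searches. With $h\to0$ from both
sides, put
$$
\Lambda_\pm\,=\,\limsup_{h\to0}\,
\frac{\pm\big(B(U+h)-B(U)\big)}{\sqrt{2|h|\ln\ln(1/|h|)}}\,.
$$
At a non-random time $\Lambda_-=\Lambda_+=1$, by Khinchin's law. At a local
minimum $\Lambda_-\le0$. So the goal is to make $\Lambda_-$ small.

Our optimal searches have the following form. The three inputs are specified in
Section \ref{sec:cert}.

\medskip\noindent
\underline{\bf Pseudo-code 1: Backtracking with a quota}\\
\underline{\sc Inputs:}\quad A binary tree of dyadic intervals, a pass/fail
function $\mathsf{Certificate}$, and a quota function $r$.\\
\underline{\sc Outputs:}\quad $U_1,U_2,\dots$\\
\underline{\sc Initial step:}\quad Put the root on a stack and let $R=0$.\\
\underline{\sc For loop:}\quad At step $T=1,2,\dots$, do the following.\\
\indent Remove the top node $I$ and \emph{examine} it: compute
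$\mathsf{Certificate}(I)$.\\
\indent If it fails and $R+1\le r(T)$, \emph{reject} $I$ and add $1$ to $R$.\\
\indent Otherwise \emph{accept} $I$ and stack its two children, the left one on
top.\\
\indent Let $I'$ be the ancestor of the top node at depth
$j(T)=\lceil T-2r(T)\rceil-1$.\\
\indent For each new $n$ with $2^{-n}\ge|I'|$, announce the midpoint of $I'$ as
$U_n$.
\medskip

For $a\ge0$ let $\gamma(a)=\sqrt{a+1}-\sqrt a$. For $p=1,2,\dots$ let
$y_p=2^{p-1}/(2^p+1)$. These numbers $\frac13,\frac25,\frac49,\dots$ increase to
$y_\infty=\frac12$. Given $w>0$, write $w=2\ell+v$ with $\ell\in\Z$ and
$0\le v<2$, and set
$$
a_\all(w)=\frac1{2^{2/w}-1}\,,\qquad
a_\bis(w)=\begin{cases}\ell,& v<1,\\
\ell+y_{\lfloor 1/(2-v)\rfloor},& v\ge1.\end{cases}
$$

\begin{theorem}\label{thm:main}
Fix $w>0$ and a class $\star$.
\begin{itemize}
\item[(i)] For every search in the class, almost surely on the event
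$\liminf Q_n/n\le w$, both $\Lambda_-$ and $\Lambda_+$ are at least
$\gamma(a_\star(w))$.
\item[(ii)] Some search in the class has $Q_n\le(w+o(1))n$, with a non-random
$o(1)$, and $\Lambda_-=\Lambda_+=\gamma(a_\star(w))$ almost surely.
\end{itemize}
For the class of all searches, the constant is
$$
\gamma(a_\all(w))\,=\,\sqrt{\tanh\Big(\frac{\ln2}{2w}\Big)}\,.
$$
\end{theorem}

Bisection loses nothing at $w=1$, where the constant is $1/\sqrt3$, or at $w=2$,
where it is $\sqrt2-1$. For every other $w$ it is strictly worse. With the
allowance $w=2^{d-1}$, $d\ge3$, of \cite{WS}, the best bisection constant is
$\sqrt{2^{d-2}+1}-\sqrt{2^{d-2}}\sim2^{-d/2}$. No rule for continuing that
routine past its abort, on the same allowance, can do better.

Next we let the allowance grow. Put $\kappa_\all=\ln2$ and $\kappa_\bis=1$. For
$g:[2,\infty)\to(0,\infty)$, write
$$
X_g(h)\,=\,\frac{B(U+h)-B(U)}{g(\log_2(1/|h|))\,\sqrt{|h|}}\,.
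$$

\begin{theorem}\label{thm:grow}
Fix a class $\star$. Let $g$ be non-decreasing and unbounded, with
$g(2x)\sim g(x)$ and $g(x)^2=o(\ln x)$.
\begin{itemize}
\item[(i)] For every search in the class, almost surely on the event
$\liminf_{h\to0}X_g(h)\ge-1$, we have
$Q_n\ge(\kappa_\star-o(1))\,n\ln n/g(n)^2$.
\item[(ii)] Some search in the class has $\limsup_{h\to0}|X_g(h)|\le1$ almost
surely, and $Q_n\le(\kappa_\star+o(1))\,n\ln n/g(n)^2$ with a non-random $o(1)$.
\end{itemize}
For each $\eps>0$ there is a $\lambda_0$ such that, for every constant
$g\equiv\lambda\ge\lambda_0$, part (i) holds with $\kappa_\star-\eps$ and part
(ii) with $\kappa_\star+\eps$ in place of $\kappa_\star$.
\end{theorem}

Call $U$ a \emph{slow point} if $B(U+h)-B(U)=O(\sqrt{|h|})$ as $h\to0$.

\begin{corollary}\label{cor}
There is a $c_0>0$ such that, for every search, almost surely:
\begin{itemize}
\item[(a)] if $U$ is a local minimum, then $\liminf Q_n/(n\ln n)\ge c_0$;
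\item[(b)] if $U$ is a slow point, then $\liminf Q_n/(n\ln n)>0$.
\end{itemize}
Conversely, for every $c>0$, some bisection search has $Q_n\le c\,n\ln n$ for
all large $n$ and converges almost surely to a slow point.
\end{corollary}

The closest earlier work concerns the value of the global minimum of Brownian
motion. Calvin, Hefter and Herzwurm \cite{CHH} approximate it at every
polynomial rate. Grill, Valko and Munos \cite{GVM} reach accuracy $\delta$, with
probability $1-\delta$, in $O(\ln^2(1/\delta))$ expected look-ups. Calvin's
lower bound \cite{Calvin}, as quoted in \cite{CHH}, says that an average error
of $2^{-n}$ requires order $n\ln n$ look-ups. Corollary \ref{cor}(a) is an
almost sure counterpart that covers all local minima at once, and the two
theorems determine what can be reached on a smaller budget.

Slow points were discovered by Kahane \cite{Kahane}; for the critical constants
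see \cite{Davis,GP,DP}. His construction, recalled in \cite{EL}, sieves the
dyadic intervals with no limit on the number of values inspected. The iterated
logarithm law and the computability of special times have also been studied for
algorithmically random paths \cite{KN,ABS}. We know of no earlier result
relating the modulus of continuity at a time to the number of look-ups used to
compute that time.

We borrow three ideas. Estimating what an unexplored gap can hide is the basis
of \cite{CHH} and of the second certificate in \cite{WS}. Discarding intervals
with large increments is Kahane's. Finding a good path in a random tree by
backtracking is due to Karp and Pearl \cite{KP}; we analyze it by a Peierls
count.

The proofs rely on five standard facts; see \cite{MP} for Facts 1--3. Below, $Y$
is a standard two-sided Brownian motion. For $J=[s_1,s_2]$, let $\beta_J$ be $B$
minus its linear interpolation between $s_1$ and $s_2$, and let
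$\sigma_J(t)^2=(t-s_1)(s_2-t)/|J|$.
\begin{itemize}
\item {\bf Fact 1:} Given what a search knows at a finite stopping time, the
processes $\beta_J$ on its gaps are independent Brownian bridges, and
$\beta_J(t)$ has variance $\sigma_J(t)^2$. (Apply the Markov property one
look-up at a time.)
\item {\bf Fact 2:} Almost surely
$\sup_{|s-t|\le2^{-n}}|B(s)-B(t)|=O(\sqrt{n2^{-n}})$ (L\'evy).
\item {\bf Fact 3:} $\Prob(\sup_{[0,s]}|Y|>x)\le2e^{-x^2/(2s)}$. We may take
$B(t)=Y(t)-tY(1)$. On $[0,\frac12]$, the law of $B$ has density at most $\sqrt2$
with respect to that of $Y$.
\item {\bf Fact 4:} A continuous centered Gaussian process $Z$ on $[0,1]$ with
variances at most $1$ has $\Prob(\sup|Z|>x)\le e^{-(1-o(1))x^2/2}$ as
$x\to\infty$ (Borell--TIS, \cite[Theorem 2.1.1]{AT}).
\item {\bf Fact 5:} A positive monotone $f$ with $f(2x)\sim f(x)$ is slowly
varying. For slowly varying $f$, we have $f(\theta x)\sim f(x)$ locally
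uniformly in $\theta>0$, and $\sum_{S\le T}f(S)\sim Tf(T)$
\cite[Chapter 1]{BGT}.
\end{itemize}

\section{The certificate}\label{sec:cert}

The certificate arranges that each gap $J$ left behind satisfies, approximately,
$\dist(U,J)\ge a|J|$. The number of look-ups per digit needed for this turns out
to be
$$
W_\all(a)=\frac2{\log_2(1+1/a)}\,,\qquad W_\bis(a)=2\ell+2-\frac1p\,.
$$
Here $a=\ell+b>0$ with $\ell\in\Z$ and $0<b\le1$, and $p=p(a)$ is the least
positive integer with $b\le y_p$, or $\infty$ if $b\ge\frac12$. Both functions
are non-decreasing and satisfy $a\le W_\star(a)\le2(a+1)$. From the definitions,
\begin{equation}\label{eq:inverse}
W_\star(a)\le w\quad\Longleftrightarrow\quad a\le a_\star(w)\,.
\end{equation}

\begin{lemma}\label{lem:count}
Let $N_k(u)$ be the number of intervals $J=[i2^{-k},(i+1)2^{-k}]$, $i\in\Z$,
with $\dist(u,J)<a|J|$. Then $N_k(u)\le2a+3$, and the sum of $N_k(u)$ over any
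$K$ consecutive levels $k$ is at least $KW_\bis(a)-1$. If $2^{k_0}u-y_p\in\Z$
and these levels exceed $k_0$, then the sum is at most $KW_\bis(a)+1$.
\end{lemma}

\begin{proof}
Let $x_k=\dist(2^ku,\Z)$. Counting the integers in $(2^ku-a-1,2^ku+a)$ gives
$$
N_k(u)=2\ell+2-\mathbf 1\{x_k\ge b\}+\mathbf 1\{1-x_k<b\}\,.
$$
Call $k$ \emph{cheap} if $x_k\ge b$. If $b\ge\frac12$, at most one level is
cheap. If $2\le p<\infty$ and $k$ is cheap, then $x_k>y_{p-1}\ge\frac13$, so
$x_{k+1}=1-2x_k<1/(2^{p-1}+1)$. Hence $x_{k+i}\le2^{i-1}x_{k+1}<y_{p-1}<b$ for
$1\le i<p$. In every case, at most $K/p+1$ of the $K$ levels are cheap. This
gives the lower bound.

Now let $2^{k_0}u-y_p\in\Z$. If $p=\infty$, then $x_k=0$ and $N_k(u)=2\ell+2$
for $k>k_0$. If $p<\infty$, the last indicator vanishes, and every $p$th level
is cheap because $2^py_p\equiv-y_p \pmod 1$.
\end{proof}

We treat both theorems together. Fix a class and write $W=W_\star$. A
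\emph{gauge} is one of the following:
\begin{itemize}
\item[(I)] $g(x)=\gamma(a)\sqrt{2\ln x}$, for a fixed $a>0$;
\item[(II)] a function as in Theorem \ref{thm:grow}, or a positive constant.
\end{itemize}
Write $g_\infty=\lim_{x\to\infty}g(x)\in(0,\infty]$. For large $x$, define
$a(x)$ by
$$
g(x)=\gamma(a(x))\sqrt{2\ln x}\,.
$$
In case (I), $a(x)=a$. In case (II), $a(x)\sim\ln x/(2g(x)^2)\to\infty$, so
\begin{equation}\label{eq:kappa}
W(a(x))\sim\kappa_\star\ln x/g(x)^2\,.
\end{equation}
In both cases $a(x)=O(\ln x)$, and $W(a(x))$ is slowly varying. Also
$a(x)\ge\alpha$ for large $x$, where $\alpha=a$ in case (I) and $\alpha=1$ in
case (II). Unless we say otherwise, the positive constants $c,C$ depend only on
$\alpha$. They may change from line to line.

We now define the tree and the quota, assuming $g_\infty\ge5$. Choose an integer
$n_0\ge2$ such that $g(x)\ge5$ and $a(x)\ge\alpha$ for $x\ge n_0$. Put
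\begin{gather*}
K_j=\lceil g(n_0+j)\rceil,\qquad n_{j+1}=n_j+K_j,\qquad \rho_j=2^{-n_j},\\
a_j=a(n_j),\qquad r(T)=\sum_{S=1}^T\frac1{K_S}\,.
\end{gather*}
The sequence $K_j\ge5$ is non-decreasing, slowly varying and $O(\sqrt{\ln j})$.
By Fact 5, $n_j\sim jK_j$ and $r(T)\sim T/K_T$.

The root is $[0,\rho_0]$; its right endpoint is reached by $n_0$ initial
bisections. A node $I$ at depth $j$ is a dyadic interval of length $\rho_j$. Let
$u_I=\min I+y_{p(a_j)}\rho_j$, and let $z_I$ be the least multiple of
$\rho_{j+1}$ with $z_I\ge u_I$. The children of $I$ are $[z_I-\rho_{j+1},z_I]$
and $[z_I,z_I+\rho_{j+1}]$. They lie within $2\rho_{j+1}\le\rho_j/16$ of $u_I$,
and hence at distance at least $\rho_j/4$ from the endpoints of $I$.

Call an interval $J\subset I$ \emph{short} if $|J|\le\rho_{j+1}/(4(a_j+1))$, and
\emph{far} if
$$
\dist(u_I,J)\,\ge\,\max\big(a_j|J|,\ \sqrt{K_j}\,\rho_{j+1}\big)\,.
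$$
Both properties pass to subintervals.

\begin{lemma}\label{lem:grid}
There is a set $G(I)\subset I$ of at most $(K_j+C\sqrt{K_j})W(a_j)$ points,
containing the endpoints of $I$ and of its children, that cuts $I$ into pieces
each of which is short or far. If $\star=\bis$, it is obtained from the
endpoints of $I$ by successive bisections.
\end{lemma}

\begin{proof}
Write $a=a_j$, $K=K_j$ and $\rho=\rho_{j+1}$. Note that $a+1\le CW(a)$.

For $\star=\all$, cut $[u_I-\sqrt K\rho,u_I+\sqrt K\rho]\subset I$ into
$\lceil8\sqrt K(a+1)\rceil$ equal pieces. Add those points
$u_I\pm\sqrt K\rho(1+1/a)^i$, $i\ge1$, that lie in $I$; there are at most
$KW(a)$ of them. Then add the five required endpoints.

For $\star=\bis$, start from $I$ and keep bisecting every piece that is neither
short nor far. A dyadic interval strictly containing a child is neither, so the
children's endpoints appear. Let $s=\lceil\log_2(a+1)\rceil\ge1$. A bisected
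piece $J$ is not short, so its level is between $n_j$ and $n_j+s+K+1$.

First count the bisected pieces with $\dist(u_I,J)<a|J|$. The first $s$ levels
contain fewer than $2^s\le2(a+1)$ pieces in total. By Lemma \ref{lem:count}, the
next $K$ levels contribute at most $KW(a)+1$, and the last two at most $4a+6$.

Every other bisected piece has $a|J|\le\dist(u_I,J)<\sqrt K\rho$, so it lies
within $(1+1/a)\sqrt K\rho$ of $u_I$. At most $C\sqrt K\rho/\delta$ of these
have length $\delta$. The sum over dyadic $\delta>\rho/(4(a+1))$ is at most
$C\sqrt K(a+1)$.
\end{proof}

\noindent
\underline{\bf Pseudo-code 2: The certificate}\\
\underline{\sc Input:}\quad A node $I$ at depth $j$.\\
\underline{\sc Output:}\quad $\mathsf{Certificate}(I)$.\\
\underline{\sc Look-ups:}\quad Look up $B$ at the points of $G(I)$ where it is
not yet known.\\
\underline{\sc Test:}\quad Pass if every $t\in I$ at which $B$ is known satisfies
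\begin{equation}\label{eq:test}
|B(t)-B(z_I)|\,\le\,\sqrt{K_j\,(|t-z_I|+\rho_{j+1})}\,.
\end{equation}
Otherwise fail.

\section{Proofs}

We start with three lemmas. The first explains the function $\gamma$.

\begin{lemma}\label{lem:geom}
If $\dist(u,J)\ge a|J|>0$, then $\sigma_J(t)\le\gamma(a)\sqrt{|t-u|}$ for all
$t\in J$. If $\dist(u,J)=a|J|$, equality holds at one point of $J$.
\end{lemma}

\begin{proof}
Take $u=0$ and $J=[s_1,s_2]\subset(0,\infty)$. Then
$\sigma_J(t)^2/t=(s_1+s_2-t-s_1s_2/t)/|J|$. This is largest at
$t=\sqrt{s_1s_2}$, where it equals
$(\sqrt{s_2}-\sqrt{s_1})^2/|J|=\gamma(s_1/|J|)^2$. Finally, $\gamma$ is
decreasing.
\end{proof}

The second says that, around every time, most scales are ordinary.

\begin{lemma}\label{lem:osc}
Let $\omega_k(u)=2^{k/2}\sup\{|B(t)-B(u)|:t\in[0,1],\ |t-u|\le2^{-k}\}$. There
is an absolute constant $C_0$ such that, almost surely, for all large $n$,
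$$
\sup_{u\in[0,1]}\ \sum_{k=1}^n\omega_k(u)\,\le\,C_0n\,.
$$
\end{lemma}

\begin{proof}
The term $tY(1)$ contributes at most $3|Y(1)|$ to the sum, so we may replace $B$
by $Y$. Fix $v\in2^{-n}\Z\cap[0,1]$. For $0\le i<n$, let $2^{-i/2}\xi_i$ be the
sum of the oscillations of $Y$ over the two intervals $v\pm[2^{-i-1},2^{-i}]$.
Let $2^{-n/2}\xi_n$ be its oscillation over $[v-2^{-n},v+2^{-n}]$.

The $\xi_i$ are independent, and $\E e^{\xi_i}$ is bounded by scaling and
Fact 3. So $\Prob(\sum\xi_i>C_1n)\le4^{-n}$ for an absolute $C_1$. By
Borel--Cantelli, for large $n$ we have $\sum\xi_i\le C_1n$ for every $v$. If
$|u-v|\le2^{-n}$, then $\omega_k(u)\le\sum_{i=k-1}^n2^{(k-i)/2}\xi_i$. Hence
$\sum_k\omega_k(u)\le5\sum_i\xi_i$.
\end{proof}

The third bounds what a gap can hide.

\begin{lemma}\label{lem:gap}
Fix a search and $\eps>0$. Almost surely, for all large $m$, both gaps $J$
created by the $m$th look-up satisfy
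$$
|\beta_J(t)|\le(1+\eps)\sqrt{2\ln m}\,\big(\sigma_J(t)+\eps\sqrt{|J|}\big)
\quad\text{for all }t\in J\,.
$$
\end{lemma}

\begin{proof}
By Fact 1 and scaling, Fact 4 applies with $Z(t)=B(t)/(\sqrt{t(1-t)}+\eps)$. The
probability of a violation at the $m$th look-up is at most
$m^{-(1+\eps)^2+o(1)}$, which is summable.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
For $0<\eps<\frac12$ there is a finite $g_1=g_1(\alpha,\eps)$ with the following
property. Take a gauge with $g_\infty\ge g_1$ and a search in the class. Almost
surely, if $Q_n\le(1-\eps)nW(a(n))$ for infinitely many $n$, then
$$
\liminf_{h\to0}X_g(h)\le-(1-\eps)\quad\text{and}\quad
\limsup_{h\to0}X_g(h)\ge1-\eps\,.
$$
\end{proposition}

\begin{proof}
Here $c$ and $C$ may also depend on $\eps$. Let $n$ be large, and put $a=a(n)$,
$u=U_n$ and $\eta=\eps/4$. Let $E_n$ be the event that
$$
Q_n\le(1-\eps)nW(a)\quad\text{and}\quad\dist(u,\{0,1\})\ge2^{-\eta n/2}.
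$$
It is determined at time $Q_n$. Since $U\in(0,1)$, its second condition holds
for all large $n$. Call an interval \emph{empty} if its interior contains none
of $\tau_1,\dots,\tau_{Q_n}$.

\smallskip\noindent\emph{Step 1: many scales have an empty interval.}
We claim that on $E_n$ there are at least $cn$ integers
$k\in[\eta n/2,(1-\eta/2)n]$ for which some interval of the form
\begin{equation}\label{eq:empty}
u\pm\Big[\frac{a}{a+1}D,\ D\Big],\qquad 2^{-k-1}<D\le2^{-k},
\end{equation}
is empty. On $E_n$, all such intervals lie in $[0,1]$.

For $\star=\all$, take both signs and let $D$ run over the powers of $a/(a+1)$
in $[2^{-(1-\eta)n},2^{-\eta n}]$. This gives at least $(1-\eps/2)nW(a)-2$
intervals with disjoint interiors. At least $\eps nW(a)/2-2$ of them are empty,
and at most $W(a)+2$ belong to any one $k$.

For $\star=\bis$, take the dyadic intervals $J$ with level in
$[\eta n,(1-\eta)n]$ and $\dist(u,J)<a|J|$. Let $D$ be the distance from $u$ to
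the farther endpoint of $J$. Then $|J|/2\le D<(a+1)|J|$, so $J$ contains an
interval \eqref{eq:empty}. Since $a=O(\ln n)$, its $k$ is in the stated range,
and $J\subset[0,1]$.

In a bisection search, the first look-up inside a dyadic interval is at its
midpoint. Distinct dyadic intervals have distinct midpoints. So, by
Lemma \ref{lem:count}, at least $(\eps n/2-1)W(a)-1$ of our intervals $J$ are
empty. Those belonging to a given $k$ lie in $[u-2^{-k},u+2^{-k}]$ and are
longer than $2^{-k-1}/(a+1)$, so there are at most $8(a+1)$ of them.

Since $W(a)\ge c(a+1)$, the claim follows in both classes.

Now fix the least integer $\mu$ with $2^{\mu-1}\ge1+1/\alpha$, and keep only the
most populous residue class of $k$ modulo $\mu$. Make all choices from the
finite families above by a fixed rule. On $E_n$ we obtain a set $\mathcal K$ of
at least $c_1n$ integers, where $c_1=c_1(\alpha,\eps)>0$, and empty intervals
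$J_k$, $k\in\mathcal K$, of the form \eqref{eq:empty}. They have disjoint
interiors and are determined at time $Q_n$.

\smallskip\noindent\emph{Step 2: one of them hides a dip.}
Stop the search at time $Q_n$. On $E_n$, look up in addition $B(u)$ and the
values at the endpoints of the $J_k$. Let $\mathcal G_n$ be the resulting
$\sigma$-algebra. The $J_k$ are now gaps, so Fact 1 applies to them.

Put $L=2C_0/c_1$. Call $k\in\mathcal K$ \emph{tame} if both endpoint values of
$J_k$ are within $L2^{-k/2}$ of $B(u)$. Let $E_n'\in\mathcal G_n$ be the event
that $E_n$ holds and at least $c_1n/2$ indices are tame. By
Lemma \ref{lem:osc}, almost surely $E_n$ implies $E_n'$ for all large $n$.

Since $\dist(u,J_k)=a|J_k|$, Lemma \ref{lem:geom} gives a point $t_k\in J_k$ with
$\sigma_{J_k}(t_k)=\gamma(a)\sqrt{h_k}$, where $h_k=|t_k-u|\ge c2^{-k}$. Say that
$k$ \emph{dips} if
$$
\beta_{J_k}(t_k)\,\le\,-(1-\eps/2)\sqrt{2\ln n}\;\sigma_{J_k}(t_k)
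\,=\,-(1-\eps/2)\,g(n)\sqrt{h_k}\,.
$$
Given $\mathcal G_n$, these events are independent, and each has probability
$n^{-(1-\eps/2)^2+o(1)}\ge n^{-1+\eps/2}$. Thus
$$
\Prob(E_n'\text{ holds and no tame index dips})\le\exp(-c_1n^{\eps/2}/2)\,.
$$
This is summable. So, almost surely, for every large $n$ at which $E_n$ holds,
some tame $k$ dips. For that $k$,
$$
B(t_k)-B(u)\le\big(CL-(1-\eps/2)g(n)\big)\sqrt{h_k}\,.
$$

\smallskip\noindent\emph{Step 3: from $U_n$ to $U$.}
We have $c2^{-(1-\eta/2)n}\le h_k\le2^{-\eta n/2}$ and $|u-U|\le2^{-n}$. Hence
$|t_k-U|\sim h_k\to0$, and $B(u)-B(U)=o(\sqrt{h_k})$ by Fact 2. Take
$g_1=4CL/\eps$. Then, for large $n$ as above,
$$
B(t_k)-B(U)\le-(1-\eps)\,g(n)\sqrt{|t_k-U|}\,.
$$
Since $g(n)\ge g(\log_2(1/|t_k-U|))$, the first inequality follows. The second
is symmetric.
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
There is an absolute constant $g_0$ with the following property. For a gauge
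with $g_\infty\ge g_0$, Pseudo-codes 1 and 2 define a search in the class such
that
$$
Q_n\le\big(1+Cg_\infty^{-1/2}+o(1)\big)\,nW(a(n))
$$
with a non-random $o(1)$, and almost surely
$\limsup_{h\to0}|X_g(h)|\le1+Cg_\infty^{-1/2}$. Here $\infty^{-1/2}=0$.
\end{proposition}

\begin{proof}
Write $K_\infty=\lim K_j\ge g_\infty$. Let $R_T$ be the number of rejections in
the first $T$ steps, so that $R_T\le r(T)\le T/5$.

\smallskip\noindent\emph{Step 1: the announcements are correct.}
After step $T$ the stack holds $1+T-2R_T>0$ nodes. Those below the top are
siblings of the top node or of its ancestors, and they have distinct depths. So
the top node has depth at least $T-2R_T$, hence at least $j(T)+1$. In
particular,
\begin{equation}\label{eq:depth}
\text{the node examined at step $S$ has depth in }
\big[\tfrac35(S-1),\,S-1\big].
\end{equation}

The function $j(T)$ is non-decreasing and takes every value $0,1,2,\dots$. The
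parent of an examined node is the previously examined node or one of its
ancestors. It follows that all nodes examined after step $T$ have the same
ancestor at depth $j(T)$. These ancestors form a chain
$I_0\supset I_1\supset\cdots$ of accepted nodes. Their intersection is a point
$U$, interior to each of them, and $|U_n-U|\le2^{-n}$.

\smallskip\noindent\emph{Step 2: the cost.}
The bound $f(j)=(K_j+C\sqrt{K_j})W(a_j)$ of Lemma \ref{lem:grid} is slowly
varying in $j$. By \eqref{eq:depth} and Fact 5, the number of look-ups in the
first $T$ steps is at most
\begin{equation}\label{eq:cost}
(1+o(1))\,Tf(T)=\big(1+CK_\infty^{-1/2}+o(1)\big)\,n_TW(a(n_T))\,.
\end{equation}
The number $U_n$ is announced at the first step $T$ with $n_{j(T)}\ge n$. Since
$j(T)/T\to1-2/K_\infty$, this $T$ satisfies $n\sim(1-2/K_\infty)n_T$. Also
$W(a(n_T))\sim W(a(n))$. The bound on $Q_n$ follows.

\smallskip\noindent\emph{Step 3: eventually every accepted node passes.}
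Call a node $I$ \emph{rough} if \eqref{eq:test} is violated at some $t\in I$,
known or not. A node that fails is rough. Suppose for a moment that the path is
$Y$. Roughness depends only on the increments inside $I$, so it is independent
over nodes with disjoint interiors. Split $I$ according to
$|t-z_I|+\rho_{j+1}\in[2^i\rho_{j+1},2^{i+1}\rho_{j+1})$, for $0\le i\le K_j$.
By Fact 3, a node at depth $j$ is then rough with probability at most
$4(K_j+1)e^{-K_j/4}$.

Return to $B$, and suppose that a failed node is accepted at step $T$. Then
$R_T=R:=\lfloor r(T)\rfloor\sim T/K_T$. There are at most $\binom TR$
possibilities for the set of steps at which the rejections occurred, and each
possibility determines the rejected nodes. These nodes are rough. None is an
ancestor of another, so they have disjoint interiors.

At most $r(\lfloor T/4\rfloor)\sim R/4$ rejections occur by step $T/4$. So, for
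large $T$, at least $R/2$ of the rejected nodes have depth $j\in[T/8,T]$, where
$K_T/2\le K_j\le K_T$. Put $\pi_T=4(K_T+1)e^{-K_T/8}$, and choose $g_0\ge5$ so
that $3K_T\sqrt{\pi_T}\le\frac12$ whenever $K_T\ge g_0$. The root lies in
$[0,\frac12]$, so Fact 3 bounds the probability of our event, for large $T$, by
$$
\sqrt2\binom TR\pi_T^{R/2}\,\le\,\sqrt2\,\Big(\frac{eT}{R}\sqrt{\pi_T}\Big)^R
\,\le\,\sqrt2\;2^{-R}.
$$
This is summable in $T$. Hence, almost surely, $I_j$ passes for all large $j$.

\smallskip\noindent\emph{Step 4: the modulus at $U$.}
Let $j$ be large, let $t\in I_j\setminus I_{j+1}$, and put $h=|t-U|$. Since
$U\in I_{j+2}$, we have $\rho_{j+1}/4\le h\le\rho_j$. Let $J\subset I_j$ be a
gap containing $t$ just after $I_j$ was examined. It is short or far.

If $J$ is short, then $\dist(U,J)\ge h-|J|\ge a_j|J|$. If $J$ is far, then
$|U-u_{I_j}|\le2\rho_{j+1}\le2K_j^{-1/2}\dist(u_{I_j},J)$. In both cases
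$$
\dist(U,J)\ge\theta_ja_j|J|,\qquad \theta_j:=1-2K_j^{-1/2}\ge\tfrac1{10}\,.
$$
The formula $\gamma(a)=1/(\sqrt{a+1}+\sqrt a)$ shows that
$\gamma(\theta_ja_j)\le\theta_j^{-1/2}\gamma(a_j)$ and
$a_j^{-1/2}\le C\gamma(a_j)$. With Lemma \ref{lem:geom}, this gives
$$
\sigma_J(t)\le\theta_j^{-1/2}\gamma(a_j)\sqrt h\,,\qquad
\sqrt{|J|}\le C\gamma(a_j)\sqrt h\,.
$$

Suppose that $J$ was created by the $m$th look-up. By \eqref{eq:depth} and
\eqref{eq:cost}, $m=O(n_j\ln n_j)$. Also $m\to\infty$ as $j\to\infty$, uniformly
in $t$, because $|J|\le\rho_j\to0$. For any fixed $\eps>0$,
Lemma \ref{lem:gap} therefore gives
\begin{equation}\label{eq:hidden}
|\beta_J(t)|\le(1+\eps+o(1))\,(\theta_j^{-1/2}+C\eps)\,g(n_j)\sqrt h\,.
\end{equation}

It remains to bound the interpolated part $B(t)-\beta_J(t)$. Write
$z_i=z_{I_i}$. Each endpoint $s$ of $J$ has
$|s-z_j|+\rho_{j+1}\le|J|+h+2\rho_{j+1}\le Ch$. Since $I_j$ passed,
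$B(t)-\beta_J(t)$ is within $C\sqrt{K_jh}$ of $B(z_j)$. Next, for $i>j$ the
point $z_{i-1}$ is an endpoint of $I_i$, and $I_i$ passed. Since $z_i\to U$,
$$
|B(z_j)-B(U)|\le\sum_{i>j}\sqrt{2K_i\rho_i}\le C\sqrt{K_j\rho_{j+1}}
\le C\sqrt{K_jh}\,.
$$
Here we used $\rho_{i+1}\le\rho_i/32$, and $K_{i+1}\le2K_i$ for large $i$.
Because $K_j\le2g(n_j)$, we conclude that
\begin{equation}\label{eq:seen}
|B(t)-\beta_J(t)-B(U)|\le CK_j^{-1/2}g(n_j)\sqrt h\,.
\end{equation}
Add \eqref{eq:hidden} and \eqref{eq:seen}, and use $g(n_j)\le g(\log_2(1/h))$.
Let $t\to U$, so that $j\to\infty$, and then let $\eps\to0$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Note that $\ln\log_2(1/|h|)\sim\ln\ln(1/|h|)$. Let $a>a_\star(w)$. By
\eqref{eq:inverse}, $(1-\eps)W(a)>w$ for small $\eps$. On the event in (i),
Proposition \ref{prop:lower} with the gauge (I) gives
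$\Lambda_\pm\ge(1-\eps)\gamma(a)$. Let $\eps\downarrow0$ and
$a\downarrow a_\star(w)$ along sequences.

For (ii), if $a_\star(w)>0$, use Proposition \ref{prop:upper} with the gauge (I)
and $a=a_\star(w)$. It gives the cost bound and $\Lambda_\pm\le\gamma(a)$, and
(i) gives equality. If $a_\star(w)=0$, announce $U=\frac12$ with no look-ups.

Finally,
$$
\gamma(a)^2=\frac{\sqrt{1+1/a}-1}{\sqrt{1+1/a}+1}\,,
$$
which at $a=a_\all(w)$ equals $(2^{1/w}-1)/(2^{1/w}+1)=\tanh(\ln2/(2w))$.
\end{proof}

We also check the comparison stated after the theorem. The functions $a_\bis$
and $a_\all$ agree at $w=1$ and $w=2$. On $(0,1)$ we have $a_\bis=0<a_\all$. On
$(1,\frac32)$ we have $a_\bis=\frac13<a_\all$, and on $[\frac32,2)$ we have
$a_\bis<\frac12<a_\all$. For $w>2$ we have $a_\bis\le w/2<a_\all$, since
$2^x-1<x$ on $(0,1)$.

\begin{proof}[Proof of Theorem \ref{thm:grow}]
Here $\alpha=1$, so $C$ and $g_1$ do not depend on $g$. Let $0<\delta<\frac12$,
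and apply Proposition \ref{prop:lower} with $\eps=\delta$ to the gauge
$g/(1-2\delta)$. This is allowed if $g$ is unbounded or a large enough constant.
Since $(1-\delta)/(1-2\delta)>1$, its conclusion is incompatible with
$\liminf X_g\ge-1$. So on that event, by \eqref{eq:kappa},
$$
\liminf_{n\to\infty}\frac{Q_n\,g(n)^2}{n\ln n}\ \ge\
(1-\delta)(1-2\delta)^2\kappa_\star\,.
$$
Taking $\delta$ small proves both versions of (i).

For unbounded $g$, part (ii) is Proposition \ref{prop:upper} together with
\eqref{eq:kappa}. For $g\equiv\lambda$, apply that proposition to the constant
$\lambda/(1+\delta)$. If $\lambda$ is large enough, it gives
$\limsup|X_g|\le1$ and
$Q_n\le((1+\delta)^3\kappa_\star+o(1))\,n\ln n/\lambda^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $\eps=\frac12<\ln2$ in Theorem \ref{thm:grow}. At a local minimum, the
event in (i) holds with $g\equiv\lambda_0$. At a slow point, it holds with
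$g\equiv\lambda$ for some integer $\lambda\ge\lambda_0$. This gives (a) and (b).
For the converse, use (ii) with $\star=\bis$ and $\lambda$ large.
\end{proof}

\section{Summary and outlook}

We have found the exact trade-off between a fixed allowance of look-ups per
digit and the iterated logarithm constant at the limit of a search. Large
fluctuations that the search sees are rare, and it can steer around them at a
negligible relative cost. The constant is set by the fluctuations inside the
gaps that it leaves behind.

One case is not fully settled. Consider points with
$\limsup_{h\to0}|B(U+h)-B(U)|/\sqrt{|h|}\le\lambda$, for a fixed $\lambda$. We
have determined their cost only for large $\lambda$, and only up to a factor
that tends to $1$ as $\lambda\to\infty$. For smaller $\lambda$, the search
should prefer times at which the rescaled path stays well inside
$(-\lambda,\lambda)$, since these are cheaper to certify.

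We conjecture that, for $\lambda$ above the critical constant for two-sided slow
points, the optimal cost over all searches is asymptotic to
$$
(n\ln n)\,\ln2\ \inf_\varphi\
\E\Big[\frac{\varphi(Z)^2}{(\lambda-|Z|)^2}\Big]\,.
$$
Here $Z$ is standard normal, and $\varphi$ ranges over smooth functions with
compact support in $(-\lambda,\lambda)$ such that $\E[\varphi(Z)^2]=1$ and
$\E[\varphi'(Z)^2]\le1$. We have not proved this.

Our searches reconsider a vanishing fraction of their choices when $g$ is
unbounded, while the routine of \cite{WS} never returns to a region it has
discarded. We do not know the best constant for searches that keep a bounded
number of gaps and never return.

\end{document}
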